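\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\PP}{\mathbf{Pr}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\G}{\mathcal{G}}

\title{A One-Bit Learning Algorithm for State-based Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uncoupled learning of recurrent state equilibria in general state-based games is considered. The two-memory algorithm of Li, Xing, He and Cheng converges under a reachability condition and a self-loop condition. An algorithm is given in which each agent stores only its last action and one bit. It converges almost surely under the reachability condition alone, and this condition is necessary for every algorithm. The recall needed without internal memory is then determined exactly: with $m\ge2$ states, at most $\kappa$ of which violate the self-loop condition, it is $\min\{\kappa+2,m\}$ periods. Finally, a deterministic algorithm with more memory is shown to converge in expected time polynomial in the size of the game and in two hitting times. A lower bound matches this time up to logarithmic factors when the number of joint actions is large.
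\end{abstract}

\section{Introduction}

In game-theoretic control, the components of a networked system are given payoff functions, and a learning rule is expected to bring them to an equilibrium using local information. Often the payoffs also depend on an environment that reacts to the agents. State-based games, introduced by Marden \cite{marden}, model this environment by a controlled Markov chain. Their solution concept is the recurrent state equilibrium (RSE).

For state-based potential games, a convergent finite-memory algorithm was given in \cite{marden}. For general state-based games, the strongest result we know is that of Li, Xing, He and Cheng \cite{li}. Their two-memory better reply algorithm converges if an RSE is reachable from every state and if, outside a certain set, every state has a self-loop under every joint action. They observed that no algorithm can do without the first condition, and showed by an example that their algorithm can fail without the second. The second condition is restrictive. In a deterministic system, for instance, a state with a self-loop under every action can never be left.

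Much more is known when there is only one state. Hart and Mas-Colell \cite{hm} proved that two periods of recall suffice for uncoupled convergence to a pure Nash equilibrium and that one period in general does not. Jaggard et al.\ \cite{jlsw} found the least recall of randomized stationary rules for every size of game. Babichenko studied uncoupled automata \cite{bab10} and payoff-based rules \cite{bab12}. In such protocols an agent reports dissatisfaction by changing its action. The added difficulty in a state-based game is that the same actions must also steer the state.

This paper closes the gap between the necessary and the sufficient conditions of \cite{li}. Its contributions are the following.
\begin{enumerate}
\item An uncoupled algorithm using one period of play and one private bit converges if and only if the reachability condition holds (Theorem \ref{main}). Apart from knowing whether it is best replying, an agent needs to watch only one other agent. A completely uncoupled version exists for generic payoffs (Corollary \ref{cu}).
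\item No fixed amount of recall can replace the bit. The exact recall needed is found in terms of the number of states without self-loops (Theorem \ref{recall}). The theorem of \cite{li} is the sufficiency part of the case in which this number is zero.
\item Upper and lower bounds on the expected convergence time are proved (Theorem \ref{time}). The upper bound is polynomial on games where the algorithm of \cite{li} needs time exponential in the number of states.
\end{enumerate}

Section 2 fixes the model and recalls the result of \cite{li}. Section 3 presents the one-bit algorithm. Section 4 treats recall and convergence time, and Section 5 concludes. The Appendix describes the induced Markov chain, collects the lemmas, and proves the three theorems.

\section{Preliminaries}

\subsection{State-based games}

\begin{dfn}[State-based game \cite{marden}]
A state-based game $\G=\{N,\{A_i\},\{c_i\},X,P\}$ consists of agents $N=\{1,\dots,n\}$, action sets $A_i=\{1,\dots,k_i\}$, a set $X$ of $m$ states, payoffs $c_i:A\times X\to\mathbb R$, where $A=\prod_iA_i$, and a stochastic matrix $P(a;\cdot,\cdot)$ on $X$ for each $a\in A$.
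\end{dfn}

We assume $k_i\ge2$, since agents with one action can be deleted. At time $t=0,1,\dots$ the agents see $x(t)$ and choose a profile $a(t)$. Then $x(t+1)$ is drawn from $P(a(t);x(t),\cdot)$. Write
\[
B_i(a;x)=\{a_i'\in A_i: c_i(a_i',a_{-i},x)>c_i(a,x)\}.
\]
The profile $a$ is \emph{Nash at $x$} if $B_i(a;x)=\emptyset$ for all $i$.

\begin{dfn}[Recurrent state equilibrium \cite{marden}]
The pair $[a,x]$ is an RSE if $x$ is recurrent for $P(a;\cdot,\cdot)$ and $a$ is Nash at every state of the recurrent class of $x$.
\end{dfn}

If $[a,x]$ is an RSE and $P(a;x,y)>0$, then $[a,y]$ is an RSE. A \emph{path} of length $\ell\ge0$ is a sequence of states $x_0,\dots,x_\ell$ with profiles $b_0,\dots,b_{\ell-1}$ such that all $P(b_j;x_j,x_{j+1})>0$. We use three sets of states:
\begin{itemize}
\item $X_E$ consists of the $x$ such that $[a,x]$ is an RSE for some $a$;
\item $X^*\supseteq X_E$ consists of the $x$ from which a path with a constant profile $a$ leads to a state $y$ such that $[a,y]$ is an RSE;
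\item $Z$ consists of the states from which no path leads to $X_E$.
\end{itemize}
The \emph{reachability condition} is
\begin{equation}
Z=\emptyset. \tag{R}
\end{equation}
Equivalently, every recurrent class of $\bar P=|A|^{-1}\sum_aP(a;\cdot,\cdot)$ meets $X_E$. This is condition (i) of \cite{li}. A state $x$ is called \emph{exceptional} if $x\notin X^*$ and $P(a;x,x)=0$ for some $a$. Condition (ii) of \cite{li} says that no state is exceptional.

\subsection{Learning in state-based games}

An algorithm is \emph{uncoupled} if the rule of agent $i$ uses no payoff function other than $c_i$. It is \emph{completely uncoupled} if the agent observes only the states and its own actions and realized payoffs, and is not given $c_i$. The agents do not know $P$ unless this is stated. The \emph{convergence time} is
\[
\tau=\inf\{t:\ [a(t),x(t)]\text{ is an RSE and }a(s)=a(t)\text{ for all }s\ge t\},
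\]
and play \emph{converges} if $\tau<\infty$.

\begin{dfn}[Recall]
An uncoupled algorithm has \emph{recall $r$} if, for $t\ge r$, each agent $i$ draws $a_i(t)$, with fresh private randomness, from a distribution determined by $t$, $c_i$ and the window
\[
\big(x(t-r),a(t-r),\dots,x(t-1),a(t-1),x(t)\big).
\]
\end{dfn}

For $r\ge2$, the \emph{$r$-window rule} with inertias $\epsilon_i\in(0,1)$ is the following algorithm of recall $r$. The first $r$ profiles are uniformly random. Afterwards, let $R_i=B_i(a(t-1);x(t))$ if the last $r$ profiles are all equal, and $R_i=A_i\setminus\{a_i(t-1)\}$ otherwise. If $R_i=\emptyset$, agent $i$ repeats its action. If not, it repeats with probability $\epsilon_i$ and otherwise draws uniformly from $R_i$. The algorithm of \cite{li} is the case $r=2$.

\begin{thm}[{\cite[Section 3.3]{li}}]\label{old}
If (R) holds and no state is exceptional, the $2$-window rule converges almost surely from every initial state.
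\end{thm}

The case $X=X^*$, listed separately in \cite{li}, satisfies both hypotheses.

\section{A one-bit learning algorithm}

\subsection{Available information}

Each agent $i$ watches a set $N_i\subseteq N\setminus\{i\}$. The directed graph with edges $j\to i$ for $j\in N_i$ is assumed to be strongly connected. The setting of \cite{li} corresponds to the complete graph, but a directed ring is enough. Define the parity
\[
h_i(a)=\sum_{j\in N_i}a_j \bmod 2,\qquad h(a)=(h_i(a))_{i\in N}.
\]
Agent $i$ stores its last action $a_i(t-1)$ and a private bit $\beta_i(t-1)$. At time $t$ it uses only two further binary facts: the value of $h_i(a(t-1))$, and whether $B_i(a(t-1);x(t))$ is empty. It needs no clock and no knowledge of $m$ or $P$.

\subsection{The flow of the one-bit learning algorithm}

\begin{alg}\label{onebit}
The values $a(0)$ and $\beta(0)$ are arbitrary. At time $t\ge1$, agent $i$ proceeds as follows.
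\begin{description}
\item[(i)] It is \emph{settled} if $B_i(a(t-1);x(t))=\emptyset$ and $\beta_i(t-1)=h_i(a(t-1))$.
\item[(ii)] If it is settled, it keeps its action and its bit.
\item[(iii)] If it is unsettled, it draws $(a_i(t),\beta_i(t))$ uniformly from $A_i\times\{0,1\}$.
\end{description}
\end{alg}

\begin{rem}
The bit is a guess of the parity that the watched agents are about to produce, and it serves two purposes. For a settled agent it is a checksum, which reveals that a neighbor has moved. For an unsettled agent a wrong guess prolongs the search, even if the same profile is played many times in a row. The scheme of random search followed by lock-in comes from \cite{hm,li}. Internal variables that separate searching agents from content ones appear as the ``moods'' of \cite{young,myp}. Here a single bit does the work of both the mood and the stored profile $a(t-2)$. Any fixed distribution of full support may be used in (iii).
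\end{rem}

\subsection{Convergence of the one-bit learning algorithm}

\begin{thm}\label{main}
Let the agents of an arbitrary state-based game follow Algorithm \ref{onebit} from any initial state, actions and bits. Then almost surely either play converges or the state enters $Z$. Moreover, the following statements are equivalent.
\begin{description}
\item[(a)] Condition (R) holds.
\item[(b)] Algorithm \ref{onebit} converges almost surely from every initial condition.
\item[(c)] Some algorithm, possibly centralized and with full knowledge of $\G$, converges with positive probability from every initial state.
\end{description}
When they hold, $\PP\{\tau>t\}$ decays geometrically in $t$ under Algorithm \ref{onebit}.
\end{thm}

The proof is in Appendix \ref{pmain}. Compared with Theorem \ref{old}, the self-loop condition is removed and the agents store and observe less.

\begin{exa}
In the four-state game of \cite[Section 3.3]{li}, the only RSE is $[CC,1]$, and the $2$-window rule cannot reach it from state $4$. The path
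$4\xrightarrow{CC}3\xrightarrow{CC}2\xrightarrow{CD}1$
shows that (R) holds. Hence Algorithm \ref{onebit} converges in this game.
\end{exa}

\begin{cor}\label{cu}
Suppose that the agents know their indices and all action sets. There is a completely uncoupled finite-memory algorithm that converges almost surely in every game satisfying (R) in which all the maps $a_{-i}\mapsto c_i(a_i,a_{-i},x)$ are injective.
\end{cor}

\begin{proof}
Fix an enumeration of $A$. On the first $|A|$ visits to a state $x$, the agents play the profiles in this order, leave their bits unchanged, and record their payoffs. After these calibration steps agent $i$ knows $c_i(\cdot,x)$. At all other times the agents follow Algorithm \ref{onebit}. They can do so because $c_i(\cdot,x(t))$ is known, and $a(t-1)$ was either prescribed or can be decoded from the last payoff.

There are at most $m|A|$ calibration steps. After each of them, play agrees with a run of Algorithm \ref{onebit} until the next one. By Theorem \ref{main}, the event that there is no next one and $\tau=\infty$ has probability zero.
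\end{proof}

Some prior knowledge is needed here. If agents know only their own action sets, such convergence in generic games is impossible already for $m=1$ \cite{bab12}.

\section{Existence of universal finite-recall and time-efficient algorithms}

\subsection{Finite recall}

We now ask what can be done without the bit. Fix $n\ge2$, the action sets and $m\ge2$. For an integer $\kappa\ge0$, let $\mathcal C_\kappa$ be the class of games of this size that satisfy (R) and have at most $\kappa$ exceptional states.

\begin{thm}\label{recall}
There is an uncoupled algorithm of recall $r$ that converges almost surely, from every initial state of every game in $\mathcal C_\kappa$, if and only if
\[
r\ \ge\ \min\{\kappa+2,\,m\}.
\]
The $r$-window rule is such an algorithm. For smaller $r$ there is none even if the agents know $P$.
\end{thm}

Taking $\kappa=0$ gives Theorem \ref{old} and shows that its recall is optimal. Taking $\kappa=m$ shows that, under (R) alone, the least sufficient recall is exactly $m$. In particular, the bit in Algorithm \ref{onebit} cannot be dropped. The proof is in Appendix \ref{precall}.

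\subsection{A counterexample}

The lower bound rests on two games that agent 2 cannot tell apart.

\begin{exa}\label{corridor}
Let $X=\{1,\dots,m\}$, $q=\min\{\kappa+2,m\}$, $b=(1,\dots,1)$ and $b^*=(2,2,1,\dots,1)$. A fair coin is tossed in each period, and the state moves as follows.
\begin{itemize}
\item From $x<q$ it moves to $x+1$ if $b$ is played and the coin shows heads, and to $1$ otherwise.
\item At $q$ it stays if $b^*$ is played, and moves to $1$ otherwise.
\item At $x>q$ it stays on heads and moves to $1$ on tails.
\end{itemize}
In the game $\G'$, the payoffs at all states are $c_2=\mathbf 1\{a_2=a_1\}$ and $c_i=\mathbf 1\{a_i=1\}$ for $i\ne2$. The game $\G$ differs only in that $c_1(a,q)=\mathbf 1\{a_1=2\}$.

The only Nash profile at each state is $b$, except at state $q$ of $\G$, where it is $b^*$. The only recurrent class under $b$ is $\{1,\dots,q\}$. So the RSEs of $\G'$ are the pairs $[b,x]$ with $x\le q$, while the only RSE of $\G$ is $[b^*,q]$. Both games satisfy (R). State $1$ and the states above $q$ have self-loops under all profiles, and $q\in X_E$. Thus at most $q-2\le\kappa$ states are exceptional, and both games lie in $\mathcal C_\kappa$.
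\end{exa}

After the state has climbed from $1$ to $q$, agent 2 must eventually keep its action in $\G'$, but must change it in $\G$. A window of $q-1$ periods shows nothing but the climb.

\subsection{Time efficiency}

Uncoupled algorithms cannot converge in time polynomial in $n$ \cite{hmansour,li}. It remains to ask how the time depends on the state dynamics. Call a state $y$ \emph{decisive for $a$} if either $a$ is not Nash at $y$, or $[a,y]$ is an RSE.

\begin{dfn}
For positive integers $D$ and $H$, a game has \emph{type $(D,H)$} if
\begin{enumerate}
\item under some feedback $\pi:X\to A$, the expected time to hit $X_E$ is at most $D$ from every state;
\item under every constant profile $a$, the expected time to hit a state decisive for $a$ is at most $H-1$ from every state.
\end{enumerate}
\end{dfn}

Every game satisfying (R) has some type: let $\pi$ follow shortest paths to $X_E$, and see Lemma \ref{hold}.

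The next algorithm is deterministic and is not given $D$ or $H$. As in \cite{li}, all agents observe the states and profiles. They can therefore keep identical copies of the following data: a set of \emph{refuted} pairs, initially empty; a cap $M$, initially $1$; levels $v:X\to\{0,\dots,M\}$, initially zero; and a list of states $Y(a,x)$ for each pair, initially empty. Fix an order on $A$ and put
\[
L=\ln(32m),\qquad S(a,x)=\sum_{y\in Y(a,x)}\big(v(y)-v(x)+1\big),
\]
where entries are counted with multiplicity and $v$ has its current value.

\begin{alg}\label{fast}
Whenever no test is running, the agents do the following at the current state $x$.
\begin{description}
\item[Test.] If some pair $[a,x]$ is not refuted, they start a test of the first such pair. In each period $t$ of the test, agent $i$ plays $a_i$ if $B_i(a;x(t))=\emptyset$, and $\min B_i(a;x(t))$ otherwise. The test stops after the first period with $a(t)\ne a$. The starting pair $[a,x]$ is then marked as refuted.
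\item[Search.] Otherwise, while $v(x)<M$ and $S(a,x)\ge ML$ for all $a$, they increase $v(x)$ by one. If $v(x)=M$, a new \emph{phase} begins: $M$ is doubled, $v$ is reset to zero and all lists are emptied. They then play the first $a$ with $S(a,x)<ML$ and append the next state to $Y(a,x)$.
\end{description}
\end{alg}

Testing by a visible deviation is as in \cite{hm,jlsw}. The search is an optimistic method for an unknown stochastic shortest path problem, in the spirit of \cite{tar}, with levels that only rise, as in \cite{korf}. Its analysis shares one union bound among all pairs, an idea used in \cite{zcld}. The lower bound below hides one good pair, as in \cite{joa}.

\begin{thm}\label{time}
\textup{(a)} There is an absolute constant $C$ such that, in every game of type $(D,H)$ and from every initial state, Algorithm \ref{fast} satisfies
\[
\EE\tau\le m|A|H+C\,mD\,(|A|+D)\ln^2(2m|A|D).
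\]
\textup{(b)} Fix $n,m\ge2$, the action sets, $D\ge2\lceil\log_2m\rceil$ and $H\ge2$. For every algorithm that is not given $P$, even a centralized one that knows all payoffs, some game of type $(D,H)$ and some initial state give
\[
\EE\tau\ge m|A|(D+H)/128 .
\]
\end{thm}

In the range of (b), the optimal worst-case time is therefore $m|A|(D+H)$ up to logarithmic factors whenever $|A|\ge D$, and in particular whenever $n\ge\log_2D$. The proof is in Appendix \ref{ptime}.

\begin{exa}\label{slow}
In the \emph{parity game}, agent 1 receives $1$ if $a_1+a_2$ is even, agent 2 receives $1$ if it is odd, and all other payoffs are $0$. No profile is Nash. Let the states $1,\dots,m-1$ carry this game, and let state $m$ be absorbing with zero payoffs. From $x<m$, one fixed profile $b$ leads to $x+1$ and all others lead to $1$. Here $X^*=X$, so Theorem \ref{old} applies, and the type is $(m-1,1)$.

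Under the $2$-window rule some agent randomizes at every state $x<m$. So $b$ has conditional probability at most $\rho=\max_i\max\{\epsilon_i,1-\epsilon_i\}<1$. From state $1$, convergence requires $m-1$ consecutive plays of $b$. Hence $\PP\{\tau\le T\}\le T\rho^{m-1}$ and $\EE\tau\ge\rho^{1-m}/2$. The same bound holds for Algorithm \ref{onebit} with $\rho=1/2$. The expected time of Algorithm \ref{fast} is polynomial in $m$ and $|A|$.
\end{exa}

\section{Conclusion}

Whenever a fully informed controller can reach a recurrent state equilibrium from every state, uncoupled agents with one private bit each can reach one too. Without internal memory they need to recall as many periods as there are states. With more memory they converge in time polynomial in $m$, $|A|$, $D$ and $H$. Two questions are not settled here: whether the term $mD^2$ in Theorem \ref{time}(a) can be removed, and how much memory a polynomial convergence time requires.

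\appendix
\section*{Appendix}

\section{The one-bit algorithm and its Markov chain}\label{chain}

Under Algorithm \ref{onebit}, $\omega(t)=(a(t-1),\beta(t-1),x(t))$, $t\ge1$, is a time-homogeneous Markov chain on $\Omega=A\times\{0,1\}^n\times X$. The set of unsettled agents at $\omega=(a,\beta,x)$ is
\[
U(\omega)=\{i:\ B_i(a;x)\ne\emptyset\ \text{ or }\ \beta_i\ne h_i(a)\}.
\]
The transition from $\omega$ to $(a',\beta',x')$ has positive probability if and only if
\begin{equation}\label{support}
(a_i',\beta_i')=(a_i,\beta_i)\ \text{ for all }i\notin U(\omega),\qquad\text{and}\qquad P(a';x,x')>0 .
\end{equation}
Let $\Omega^*=\{(a,h(a),x):[a,x]\text{ is an RSE}\}$. All agents are settled on $\Omega^*$. So this set is closed and the profile stays constant on it, and $\omega(t)\in\Omega^*$ implies $\tau\le t$. The set $\Omega_Z=\{(a,\beta,x):x\in Z\}$ is closed as well, since no path leaves $Z$.

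\section{Some lemmas used in the proofs}

\begin{lem}\label{hold}
For all $a$ and $x$, a path of length at most $m-1$ with constant profile $a$ leads from $x$ to a state decisive for $a$. Under $P(a;\cdot,\cdot)$, the hitting time of the decisive states has finite mean.
\end{lem}

\begin{proof}
Take a recurrent class of $P(a;\cdot,\cdot)$. Either $a$ fails to be Nash at one of its states, or $[a,y]$ is an RSE for all its states $y$. So every recurrent class contains a decisive state. Both claims follow because $X$ is finite.
\end{proof}

\begin{lem}\label{spread}
If $U(\omega)\ne\emptyset$, then some $\omega'$ with $U(\omega')=N$ is reachable from $\omega$ in at most $n-1$ steps.
\end{lem}

\begin{proof}
Let $\omega=(a,\beta,x)$ and $U=U(\omega)\ne N$. By strong connectivity there are $j\in U$ and $i\notin U$ with $j\in N_i$. Obtain $a'$ from $a$ by replacing $a_j$ with an action of the opposite parity. Put $\beta_l'=1-h_l(a')$ for $l\in U$ and $\beta'_l=\beta_l$ for $l\notin U$. Take any $x'$ with $P(a';x,x')>0$.

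By \eqref{support}, this transition is possible. The agents of $U$ remain unsettled because their bits are wrong. Agent $i$ becomes unsettled because $\beta_i'=h_i(a)\ne h_i(a')$. So the unsettled set grows strictly, and the step can be repeated.
\end{proof}

\begin{lem}\label{steer}
If $U(\omega)=N$ and $\omega\notin\Omega_Z$, then $\Omega^*$ is reachable from $\omega$ in at most $m$ steps.
\end{lem}

\begin{proof}
Take a shortest path $x_0,\dots,x_\ell$, with profiles $b_j$, from the state of $\omega$ to $X_E$. Then $\ell\le m-1$. For $j=0,\dots,\ell-1$, move to $(b_j,\mathbf 1-h(b_j),x_{j+1})$. After each move all bits are wrong, so all agents are unsettled and \eqref{support} allows the next move. Finally, let $[a^*,x_\ell]$ be an RSE and move to $(a^*,h(a^*),y)$ with $P(a^*;x_\ell,y)>0$. This point lies in $\Omega^*$.
\end{proof}

\section{The proof of Theorem \ref{main}}\label{pmain}

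We first show that $\Omega^*\cup\Omega_Z$ is reachable from every $\omega=(a,\beta,x)$ in at most $T_0=2m+n-2$ steps. If $U(\omega)=\emptyset$, follow a shortest path with constant profile $a$ to a decisive state (Lemma \ref{hold}). Before the end of this path $a$ is Nash and $\beta=h(a)$, so $(a,\beta)$ is kept. At its end, either the chain is in $\Omega^*$ or some agent is unsettled. Once some agent is unsettled, Lemma \ref{spread} makes all agents unsettled. Then either the chain is in $\Omega_Z$ or Lemma \ref{steer} applies.

Since $\Omega$ is finite and $\Omega^*\cup\Omega_Z$ is closed, there is $p>0$ such that
\[
\PP\{\omega(1+jT_0)\notin\Omega^*\cup\Omega_Z\}\le(1-p)^j\qquad\text{for all }j\ge0 .
\]
This proves the first assertion. Under (R) we have $\Omega_Z=\emptyset$, which gives (b) and the geometric tail. Clearly (b) implies (c). If (R) fails, no sequence of actions leads from an initial state in $Z$ to an RSE, so (c) fails. \qed

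\section{The proof of Theorem \ref{recall}}\label{precall}

\subsection*{Sufficiency}

Let $r\ge\min\{\kappa+2,m\}$, so that $r\ge2$. Under the $r$-window rule, the last $r$ profiles and the current state form a finite Markov chain. The \emph{age} of a configuration is the length of its final run of equal profiles. The configuration is \emph{free} if its age is less than $r$. At a free configuration every profile has positive probability. At every configuration, repeating the last profile has positive probability.

The \emph{target} is the set of configurations of age $r$ whose last profile and current state form an RSE. It is closed, and play has converged on it. So it suffices to show that the target is reachable from every configuration. We use two facts.

\begin{description}
\item[(F1)] \emph{From a configuration with last profile $b$, one can reach either the target or a configuration of age $1$ whose last profile is not $b$.} Repeat $b$ along a path to a decisive state $y$. If $[b,y]$ is an RSE, go on repeating. Otherwise some $B_i(b;y)$ is nonempty, so a different profile has positive probability, whatever the age.
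\item[(F2)] \emph{From a free configuration with state in $X^*$, the target is reachable.} Play the profile $a$ from the definition of $X^*$, repeat it along the path to an RSE, and go on repeating.
\end{description}

By (F1) we may start from a configuration of age $1$. Let $b$ be its last profile and $x_0$ its state. By (R) there is a shortest path $x_0,\dots,x_\ell$ to $X^*$, with profiles $b_j$. Its states are distinct, and $x_j\notin X^*$ for $j<\ell$.

\emph{Case 1: $r\ge\kappa+2$.} We follow the path so that, on arrival at $x_j$, the age is at most one plus the number of exceptional states among $x_0,\dots,x_{j-1}$. This is at most $\kappa+1<r$, so the configuration is free. The bound holds for $j=0$. Suppose it holds for some $j<\ell$.
\begin{itemize}
\item If $x_j$ is exceptional, play $b_j$ and move to $x_{j+1}$. The age rises by at most one.
\item If $x_j$ is not exceptional, it has a self-loop under every profile. If the last profile is $b_j$, first play another profile and stay at $x_j$, which gives a free configuration of age $1$. Now the last profile differs from $b_j$. Play $b_j$ and arrive at $x_{j+1}$ with age $1$.
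\end{itemize}
So the bound holds for $j+1$. At $x_\ell$, (F2) applies.

\emph{Case 2: $r\ge m$.} Follow the path directly. The age on arrival at $x_j$ is at most $j+1$. For $j<\ell\le m-1$ this is less than $r$, so every step is possible. The final configuration is free, and (F2) applies, unless $\ell=m-1$ and $b_0=\dots=b_{\ell-1}=b$.

In that remaining case the path visits every state. Hence $X^*$ can be reached from every state by at most $m-1$ plays of $b$. Apply (F1) to the starting configuration. Unless the target is reached, we get a configuration of age $1$ whose last profile is not $b$. From there, reach $X^*$ by playing $b$ at most $m-1$ times. The age is then at most $m-1<r$, and (F2) applies.

\subsection*{Necessity}

Take $q$, $\G$ and $\G'$ from Example \ref{corridor}. An algorithm of recall less than $q$ also has recall $q-1$. Suppose that such an algorithm converges almost surely in $\G'$ from state $1$. Consider the window
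\[
W=(1,b,2,b,\dots,q-1,b,q).
\]
For $t\ge q-1$, let $\gamma_t$ be the probability that agent 2 plays an action other than $1$ when it sees $W$ at time $t$. The two games have the same $c_2$ and the same $P$, so $\gamma_t$ is the same in both, even if $P$ is known. Realize the choices of agent 2 by independent uniform variables $\eta(t)$ on $[0,1]$, independent of the coins, so that on seeing $W$ it plays an action other than $1$ exactly when $\eta(t)<\gamma_t$.

\emph{Step 1: $\sum_t\gamma_t<\infty$.} For $t\ge q$, let $F_t$ be the event that the coin shows tails in period $t-q$, heads in periods $t-q+1,\dots,t-1$, and $\eta(t)<\gamma_t$. Then $\PP(F_t)=2^{-q}\gamma_t$. The events $F_t$ with $t$ in one residue class modulo $q$ are independent. If $\sum\gamma_t=\infty$, the sum diverges over some class. By the second Borel--Cantelli lemma, infinitely many $F_t$ then occur almost surely.

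In $\G'$, almost surely $a(t)=b$ for all $t\ge\tau$. If $F_t$ occurs with $t\ge\tau+q$, then $x(t-q+1)=1$ and the window at time $t$ is $W$. So $a_2(t)\ne1$, a contradiction.

\emph{Step 2: failure in $\G$.} Choose $T\ge q$ with $\sum_{t\ge T}\gamma_t<1$. With positive probability, the coins of periods $0,\dots,T-1$ all show tails and $\eta(t)\ge\gamma_t$ for all $t\ge T$. Start $\G$ at state $1$ and work on this event. Then $x(t)=1$ for $t\le T$.

Suppose that $[a(t),x(t)]=[b^*,q]$ for some $t$, and take the first such $t$. Then $t>T$. State $q$ is entered only from $q$ under $b^*$, which the choice of $t$ excludes, or from $q-1$ under $b$. Each of the states $2,\dots,q-1$ is entered only from its predecessor under $b$. So the window at time $t$ is $W$. Since $\eta(t)\ge\gamma_t$, agent 2 plays $1$, whereas $b^*_2=2$.

Thus, with positive probability, the only RSE of $\G$ is never played. \qed

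\section{The proof of Theorem \ref{time}}\label{ptime}

Put $Q=m|A|$, so that $Q\ge2m$.

\subsection*{The upper bound}

A test of $a$ that is at a state $y$ with $[a,y]$ an RSE never stops. Hence no RSE is ever refuted, and search steps and level increases occur only outside $X_E$. There are at most $Q$ tests.

Condition on the history just before the first search action of a phase with cap $M$. For each pair $p=[a,x]$, draw an i.i.d.\ sequence $y_1^p,y_2^p,\dots$ from $P(a;x,\cdot)$, independently for different pairs. Let the $j$th search step at $p$ in this phase move to $y^p_j$. Tests use separate randomness. This does not change the law of the play. For $f:X\to\mathbb R$ write
\[
S_f^\ell(p)=\sum_{j=1}^{\ell}\big(f(y_j^p)-f(x)+1\big).
\]
We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever reaches $e^s$ with probability at most $e^{-s}$.

\emph{Step 1: if $M\ge4D$, the phase is followed by another one with probability at most $1/32$.}
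Let $d(x)\le D$ be the expected hitting time of $X_E$ under $\pi$. Put
\[
w(x)=\big\lceil4D\ln(1+d(x)/D)\big\rceil,\qquad\text{so that}\qquad 0\le w\le3D<M .
\]
Let $x\notin X_E$ and let $y$ have law $P(\pi(x);x,\cdot)$. Then $\EE d(y)=d(x)-1$, and so
\[
\EE\exp\frac{w(y)-w(x)+1}{4D}\le e^{1/(2D)}\,\EE\,\frac{D+d(y)}{D+d(x)}\le e^{1/(2D)}\Big(1-\frac1{2D}\Big)\le1 .
\]
By Ville's inequality and a union bound, outside an event of probability at most $me^{-ML/(4D)}\le1/32$ we have
\[
S_w^\ell([\pi(x),x])<ML\qquad\text{for all }x\notin X_E\text{ and all }\ell .
\]
In that case $v\le w$ throughout the phase. Indeed, if $v\le w$ and $v(x)=w(x)$ at some $x\notin X_E$, then $S_v^\ell([\pi(x),x])\le S^\ell_w([\pi(x),x])<ML$, so $v(x)$ is not increased. Hence no level reaches $M$.

\emph{Step 2: a deviation bound that is uniform over the levels.}
Now let $M$ be arbitrary. For $v\in\{0,\dots,M\}^X$ and $p=[a,x]$ define
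\[
g_v(p)=1-\sum_yP(a;x,y)\,e^{-(v(y)-v(x)+1)/M},\qquad
J_v(p)=\sup_{\ell\ge0}\Big\{\ell g_v(p)-\frac{S_v^\ell(p)}M\Big\}\ge0 .
\]
Since $e^g(1-g)\le1$, the exponential of the expression in braces is a supermartingale in $\ell$. So $\PP\{J_v(p)>s\}\le e^{-s}$, and $\EE e^{J_v(p)/2}\le2$.

A \emph{chain} $\mathcal V$ is a sequence of $mM+1$ level functions that goes from $v\equiv0$ to $v\equiv M$ by raising one coordinate by one at a time. There are at most $m^{mM}$ chains. Put
\[
J=\max_{\mathcal V}\sum_p\max_{v\in\mathcal V}J_v(p),\qquad \Gamma=(Q+mM)\ln(2QM).
\]
For a fixed chain the $Q$ summands are independent. Therefore
\[
\EE e^{J/2}\le m^{mM}\big(2(mM+1)\big)^Q\le e^{\Gamma}.
\]
This gives $\PP\{J>2\Gamma+2s\}\le e^{-s}$, and so $\|J\|_2\le2\Gamma+2\sqrt2\le3\Gamma$. Also $L\le\ln(16Q)\le3\ln(2Q)$. Hence
\begin{equation}\label{l2}
\|J+QL\|_2\le6\Gamma .
\end{equation}

\emph{Step 3: the length of a phase.}
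Fix $T\ge1$. Let $K\ge1$ be the smaller of $T$ and the number of search steps in the phase. At the $k$th of these steps, let $p_k=[a_k,x_k]$ be the pair played, $v_k$ the levels when it is chosen, and $y_k$ the next state. Put $g_k=g_{v_k}(p_k)\le1$ and $g_k^+=\max\{g_k,0\}$.

The $v_k$ are nondecreasing, so they all lie in one chain $\mathcal V$. If $p_k$ was used $\ell$ times earlier in the phase, then $S^\ell_{v_k}(p_k)<ML$, and so $\ell g_k\le J_{v_k}(p_k)+L$. As $L\ge1$,
\[
g_k^+\le\frac{\max_{v\in\mathcal V}J_v(p_k)+L}{\max\{\ell,1\}} .
\]
Summing over the uses of each pair gives $\sum_{k\le K}g_k^+\le(J+QL)(2+\ln K)$. Let $\mu=\EE K$. The function $(2+\ln s)^2$ is concave for $s\ge1$. By \eqref{l2} and the inequalities of Cauchy--Schwarz and Jensen,
\begin{equation}\label{gsum}
\EE\sum_{k\le K}g_k^+\le6\Gamma(2+\ln\mu).
\end{equation}

Next put $u_k=e^{-v_k/M}$, which takes values in $[1/e,1]$. Given the observed history up to the choice of $p_k$, the state $y_k$ has law $P(a_k;x_k,\cdot)$. So the conditional mean of $u_k(y_k)-u_k(x_k)$ is
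\begin{equation}\label{drift}
u_k(x_k)\big(e^{1/M}(1-g_k)-1\big)\ \ge\ \frac1{eM}-e\,g_k^+ .
\end{equation}
On the other hand, since $u_1\equiv1$,
\[
\sum_{k\le K}\big(u_k(y_k)-u_k(x_k)\big)\le\sum_{k<K}\big(u_k(y_k)-u_{k+1}(x_{k+1})\big)\le Q+m .
\]
To see the last inequality, note that a test occurs between steps $k$ and $k+1$ for at most $Q$ indices $k$, and each such term is at most $1$. For the other indices $x_{k+1}=y_k$, so the term is at most $\sum_x(u_k(x)-u_{k+1}(x))$. These nonnegative quantities add up to at most $m$.

Combining this with \eqref{gsum} and \eqref{drift} gives $\mu/(eM)\le2Q+6e\Gamma(2+\ln\mu)$. Hence $\mu\le\Lambda(2+\ln\mu)$ with $\Lambda=50M\Gamma$. Using $\ln\mu\le\mu/(2\Lambda)+\ln(2\Lambda)-1$, we get $\mu\le2\Lambda(1+\ln(2\Lambda))$. Let $T\to\infty$. The expected number of search steps in the phase is then at most
\[
F(M)=C_0M(Q+mM)\ln^2(2QM),
\]
where $C_0$ is an absolute constant.

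\emph{Step 4: summation.}
We have $2F(M)\le F(2M)\le16F(M)$. Let $M_0$ be the power of two in $[4D,8D)$. By Step 1, the phase with cap $2^jM_0$ occurs with probability at most $32^{-j}$. So the expected total number of search steps is at most
\[
2F(M_0)+\sum_{j\ge1}32^{-j}16^jF(M_0)=3F(M_0).
\]
A test of $a$ reaches a state decisive for $a$ in conditional expected time at most $H-1$. There it either stops after one more period, or play has converged. Almost surely there are finitely many search steps, and there are at most $Q$ tests, so some test ends in convergence. Thus $\EE\tau\le QH+3F(8D)$, which proves (a).

\subsection*{The lower bound}

Label $m-1$ \emph{ordinary} states by the residues modulo $m-1$, and call the remaining state $z$. Play starts at $0$. For $j=0,1$, the profile $b^j=(1,1+j,1,\dots,1)$ moves an ordinary state $x$ to $2x+j$. With these two profiles, any ordinary state can be reached from any other within $\nu=\lceil\log_2m\rceil\le D/2$ steps.

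A \emph{candidate} is a pair $[a,x]$ with $x$ ordinary and $a\notin\{b^0,b^1\}$. There are $Q'=(m-1)(|A|-2)\ge\max\{2,Q/4\}$ candidates. One of them, $p^*$, is chosen uniformly at random. In each period a coin shows heads with probability $\delta$. We define two families of games. In each of them the payoffs do not depend on $p^*$.

\emph{Family 1, with $\delta=2/D$.} The ordinary states carry the parity game of Example \ref{slow}. The state $z$ is absorbing and has zero payoffs. Candidates leave the state unchanged, except that $p^*$ moves it to $z$ on heads. Then $X_E=\{z\}$, which a feedback reaches in expected time at most $\nu+1/\delta\le D$. Every state is decisive for every profile.

\emph{Family 2, with $\delta=1/(H-1)$.} At ordinary states, agent 1 receives $-1$ at $b^0$ and $b^1$, and all other payoffs are $0$. So exactly the profiles other than $b^0,b^1$ are Nash there. The state $z$ carries the parity game and always moves to $0$. Candidates move the state to $z$ on heads and leave it unchanged on tails, except that $p^*$ always leaves it unchanged. Then $p^*$ is the only RSE, and a feedback reaches its state within $\nu+1\le D$ steps. Under a constant profile, a decisive state is reached in expected time at most $1/\delta=H-1$.

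All these games have type $(D,H)$. For either family, run the algorithm also on the \emph{reference system}, in which no exception is made for $p^*$, with the same coins and the same internal randomness. The reference run is independent of $p^*$. The two runs agree until $p^*$ is played in a period with heads. Hence $\tau\le T$ implies that the reference run either plays $p^*$ in a period before $T$ with heads, or plays $p^*$ at time $T$. Averaging over $p^*$ gives
\[
\PP\{\tau\le T\}\le\frac{\delta T+1}{Q'}\le\frac12+\frac{\delta T}{Q'},
\qquad\text{so}\qquad
\EE\tau\ge\sum_{T\ge0}\Big(\frac12-\frac{\delta T}{Q'}\Big)^+\ge\frac{Q'}{8\delta}.
\]
Some choice of $p^*$ attains at least this average. It is at least $QD/64$ in Family 1 and at least $QH/64$ in Family 2. The larger of these is at least $Q(D+H)/128$, which proves (b). \qed

\end{document}
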